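# A Short Proof of the Sufficiency Theorem of Quasi-Concave Multi-Objective Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Charnes, Huang, Rousseau, Sun and Wei gave first-order conditions under which a point maximizes a sum of differentiable quasi-concave functions over a convex set. The difficult part of their theorem assumes a direction of ascent and twice differentiability. A short, self-contained proof of the whole theorem is given. In the difficult part, one chord yields two inequalities whose product is impossible. No auxiliary sequences or subcases are needed, and the second derivative is used only at the candidate point. An independent proof, by one differential inequality, replaces the second derivative by a Dini condition on the gradient. An example shows that continuity of the gradient is not enough.

## 1. Introduction

Arrow and Enthoven [1] showed that the Kuhn–Tucker conditions are sufficient in quasi-concave programming on the nonnegative orthant, provided that the objective satisfies one of several nondegeneracy conditions. Ferland [4] generalized their results for functions of class $C^2$. Charnes, Huang, Rousseau, Sun and Wei [2, Theorem 3.1] treated arbitrary convex domains and sums of objectives that can be partitioned into quasi-concave groups. That theorem is the basis of their gradient tests for Pareto optimality [2, Theorems 3.6 and 3.7], and it is our subject.

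On an open domain, a nonzero gradient supplies a direction of descent, and a familiar perturbation argument settles the matter; see Crouzeix and Ferland [3]. At a boundary point the domain may offer directions of ascent but none of descent. This is the situation of part (ii) of the theorem, which that argument does not reach.

The proof of part (ii) in [2] first shows that the objective is constant on an initial piece of a segment. It then constructs two sequences of points with matching objective values. Finally it runs two different limiting arguments, according as the initial piece is a single point or not. To our recollection this is also the method of [1], and we know of no simpler earlier proof. Our detailed comparison is with the text of [2].

In the present paper the objective values are not matched. We hold one end of a chord fixed and move the other. This gives two inequalities which hold simultaneously, so they can be multiplied, and the product finishes the proof. The constancy argument, the sequences and the division into cases all disappear. The two inequalities descend from (3.4) and (3.6) of [2]; the contribution is the way they are obtained and combined. We also give a second proof, which uses neither of them and applies quasi-concavity only once.

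## 2. Quasi-Concavity and the Gradient Inequality

In this section we fix notation and prove the only lemma required. Gradients are row vectors. A function is twice differentiable at a point if its gradient is differentiable there.

**Definition 2.1:** A real-valued function $F$ is quasi-concave on a convex set $D\subset E^n$ if
$$F((1-\lambda)u+\lambda v)\ge \min\{F(u),F(v)\}\quad\text{for all } u,v\in D,\ 0\le\lambda\le1 .$$

The following fact is classical [1], [5].

**Lemma 2.1:** Let $F$ be quasi-concave on $D$ and differentiable on an open set containing $D$. If $u,v\in D$ and $F(v)\ge F(u)$, then $\nabla F(u)(v-u)\ge0$.

**Proof:** For $0<\lambda\le 1$ we have $F(u+\lambda(v-u))-F(u)\ge0$. Divide by $\lambda$ and let $\lambda\downarrow0$. Q.E.D.

## 3. Sufficient Conditions for a Maximum

Theorem 3.1 below contains Theorem 3.1 of [2]. The latter assumes in addition that $X$ is convex and that all groups satisfy the same alternative. In alternative (ii) it also assumes equality in (3.1) and twice differentiability throughout $D$. After the proof we deduce the Kuhn–Tucker form, and then give the second proof in Theorem 3.2.

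**Theorem 3.1:** Let $D\subset E^n$ be convex and let $\bar x\in X\subset D$. Let $f_j$, $j\in L=\{1,\dots,\ell\}$, be differentiable on an open set containing $D$. Let $T_1,\dots,T_k$ be a partition of $L$ such that each $F_i=\sum_{j\in T_i}f_j$ is quasi-concave on $D$. Suppose that, for each $i$,
$$\nabla F_i(\bar x)(x-\bar x)\le0\quad\text{for all }x\in X, \tag{3.1}$$
and that there is a point $x^i\in D$ for which either

(i) $\nabla F_i(\bar x)(x^i-\bar x)<0$, or

(ii) $\nabla F_i(\bar x)(x^i-\bar x)>0$ and $F_i$ is twice differentiable at $\bar x$.

Then $\bar x$ maximizes each $F_i$, and hence $\sum_{j\in L}f_j$, over $X$.

**Proof:** Fix $i$ and write $F=F_i$, $y=x^i$. Translate so that $\bar x=0$ and $F(0)=0$, and put $c=\nabla F(0)y$. Suppose that $F(x)>0$ for some $x\in X$.

(i) For small $\varepsilon>0$, the point $z=(1-\varepsilon)x+\varepsilon y\in D$ satisfies $F(z)>0$ and $\nabla F(0)z\le\varepsilon c<0$. This contradicts Lemma 2.1.

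(ii) Let $a$ be the largest $s\in[0,1]$ with $F(sx)\le0$, so that $a<1$. Fix $b\in(a,1]$. For all small $t>0$ we have $F(ty)<F(bx)$. Apply Lemma 2.1 to the chord from $ty$ to $bx$, and Definition 2.1 to the point $ax+(1-a/b)ty$ of that chord. Since $\nabla F(0)x\le0$ and $F(ax)\le0$, we obtain
$$b\,[\nabla F(ty)-\nabla F(0)]\,x\ \ge\ t\,\nabla F(ty)\,y,$$
$$F\big(ax+(1-a/b)ty\big)-F(ax)\ \ge\ F(ty).$$
Divide by $t$ and let $t\downarrow0$. This gives
$$bM\ge c>0,\qquad (1-a/b)K\ge c>0,$$
where $M=\frac{d}{dt}\nabla F(ty)x\,\big|_{t=0}$ and $K=\nabla F(ax)y$ do not depend on $b$. Multiplying,
$$(b-a)MK\ge c^2\quad\text{for every } b\in(a,1].$$
This is false for $b$ close to $a$. Q.E.D.

**Corollary 1:** Let $F,g_1,\dots,g_m$ be quasi-concave on a convex set $S$ and differentiable on an open set containing $S$. Put $X=\{x\in S: g_r(x)\ge0 \text{ for all } r\}$. Suppose that $\bar x\in X$ and $\lambda_1,\dots,\lambda_m\ge0$ satisfy
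$$\nabla F(\bar x)+\sum_r\lambda_r\nabla g_r(\bar x)=0,\qquad \lambda_rg_r(\bar x)=0\quad\text{for all } r.$$
Suppose also that $\nabla F(\bar x)(y-\bar x)\ne0$ for some $y\in S$, and that $F$ is twice differentiable at $\bar x$ if this number is positive. Then $\bar x$ maximizes $F$ over $X$.

**Proof:** If $x\in X$ and $\lambda_r>0$, then $g_r(x)\ge0=g_r(\bar x)$, so $\nabla g_r(\bar x)(x-\bar x)\ge0$ by Lemma 2.1. Hence (3.1) holds for $F$, and Theorem 3.1 applies with one group. Q.E.D.

The proof of Theorem 3.1 is complete as it stands. The next theorem gives a separate route to part (ii), by applying Lemma 2.1 at the other end of the chord.

**Theorem 3.2:** Let $F$ be quasi-concave on a convex set $D$ and differentiable on an open set containing $D$. Let $\bar x,x,y\in D$ satisfy
$$\nabla F(\bar x)(x-\bar x)\le0<\nabla F(\bar x)(y-\bar x).$$
Suppose there is a continuous nondecreasing function $\omega\ge 0$ on $[0,1]$ with $\int_0^1\omega(s)\,ds/s<\infty$ such that
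$$\|\nabla F(\bar x+s(z-\bar x))-\nabla F(\bar x)\|\le\omega(s)\quad\text{for } z\in\{x,y\},\ 0\le s\le1. \tag{3.2}$$
Then $F(x)\le F(\bar x)$.

**Proof:** Normalize so that $\bar x=0$, $F(0)=0$ and $\nabla F(0)y=1$. After multiplying $\omega$ by a constant, (3.2) and the mean value theorem give
$$\nabla F(sx)y\le1+\omega(s),\qquad F(ty)\ge t(1-\omega(t))\qquad(0\le s,t\le1).$$
The slope $q(s)=F(sx)/s$ extends continuously to $[0,1]$, with $q(0)=\nabla F(0)x\le0$. Suppose that $q(1)>0$, and let $a$ be the largest zero of $q$.

For $s\in(a,1]$ put $t=(1+2\omega(s))F(sx)>0$. As $s\downarrow a$ we have $t/s\to0$, and $\omega(0)=0$. Hence, for $s$ close to $a$, we have $t\le s$ and $\omega(t)\le\frac12$, so that
$$F(ty)\ge(1-\omega(t))(1+2\omega(t))F(sx)\ge F(sx).$$
Lemma 2.1 now gives $s\nabla F(sx)x\le t\nabla F(sx)y$. Dividing by $s$,
$$q+sq'\le(1+2\omega)(1+\omega)\,q .$$
That is, $q'\le\beta q$, where $\beta(s)=(3\omega(s)+2\omega(s)^2)/s$ is integrable. As in Gronwall's lemma, $q(s)\exp(-\int_0^s\beta)$ is then nonincreasing on some interval $[a,a+\delta]$. But it is zero at $a$ and positive to the right of $a$, a contradiction. Q.E.D.

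If $F$ is twice differentiable on $D$, as assumed in [2], the difference quotients of $\nabla F$ at $\bar x$ are bounded along both segments. Then (3.2) holds with $\omega(s)=Cs$, and Theorem 3.2 proves part (ii) of the theorem of [2] again. It also covers every Hölder continuous gradient, with $\omega(s)=Cs^\alpha$.

## 4. Dominance Cones

The other principal results of [2], Theorems 4.1 and 4.2, concern the construction of dominance cones. They are independent of Section 3, and for completeness we derive both from a standard separation argument. For a cone $V\subset E^\ell$, write
$$W=-V^*=\{w: v\cdot w\ge0\text{ for all }v\in V\}.$$

**Theorem 4.1:** Let $V\subset E^\ell_+$ be a nonempty closed convex cone and let $h\in E^\ell_+\setminus V$. Let $z^0$ lie on a hyperplane $J$ with normal $h$. Then every neighborhood of $z^0$ contains a point of $J\cap(z^0+\operatorname{Int}W)$.

**Proof:** Separating $h$ from $V$ gives $w\in W$ with $h\cdot w<0$. Since $W\supset E^\ell_+$, the vector $e=(1,\dots,1)$ lies in $\operatorname{Int}W$, and $h\cdot e>0$. Choose $\tau>0$ so that $d=w+\tau e$ satisfies $h\cdot d=0$. Then $d\in\operatorname{Int}W$, and $z^0+\varepsilon d$ is the required point for small $\varepsilon>0$. Q.E.D.

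In the notation of [2], take $h=a^j$ and $J=J_j$. Theorem 4.1 of [2] follows because $J_j\subset H$. Theorem 4.2 of [2] follows on taking $\operatorname{Int}D_j$ as the neighborhood.

## 5. An Illustrative Example

We show that continuous differentiability cannot replace the smoothness assumptions of Theorems 3.1(ii) and 3.2. As we recall, [1] already has an example of this kind, with straight level lines and a logarithm, and we claim no novelty for it.

Let $\kappa(r)=1/\log(1/r)$ and
$$D=\{(s,u): s\ge0,\ u\ge0,\ s+u\le e^{-2}\}.$$
For $(s,u)\in D\setminus\{0\}$, the function $r\mapsto(u+s\kappa(r))/r$ decreases strictly on $(0,e^{-2}]$, from $+\infty$ to a value at most $1$. Define $F(s,u)$ to be the unique root in this interval of
$$r=u+s\kappa(r),$$
and set $F(0,0)=0$. For $0<r\le e^{-2}$, the set $\{F\ge r\}$ is the intersection of $D$ with the half-plane $u+s\kappa(r)\ge r$. Thus $F$ is quasi-concave.

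We have $0\le F\le s+u$. Away from the origin,
$$0\le s\kappa'(F)=\kappa(F)\,\frac{s\kappa(F)}{F}\le\kappa(F)\le\tfrac12 ,$$
so the implicit function theorem gives
$$\nabla F=\frac{(\kappa(F),\,1)}{1-s\kappa'(F)}.$$
This tends to $(0,1)$ at the origin. By Whitney's theorem [6], a continuous function on a compact convex set with nonempty interior, whose gradient extends continuously to the boundary, has a $C^1$ extension to the whole space. Hence $F$ extends to a $C^1$ function on $E^2$.

Take $\bar x=0$, $X=\{(s,0):0\le s\le e^{-2}\}$ and $y=(0,e^{-2})$. Then $\nabla F(0)x=0$ on $X$ and $\nabla F(0)y>0$. Nevertheless $F(x)>F(0)$ at every other point $x$ of $X$.

## 6. Concluding Remarks

The sufficiency theorem of [2] needs only the definitions of quasi-concavity and of the derivative. In the proof of part (ii), the first inequality keeps the point $ax$ away from $\bar x$, while the second forces it to equal $\bar x$. Their product expresses this conflict without distinguishing cases.

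Theorem 3.2 explains the second-order hypothesis in another way: it serves to make $\omega(s)/s$ integrable. The example of Section 5 shows that some such control of the gradient is necessary.
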